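\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prb}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\EL}{\mathsf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Rigid body optimal control with one torque per step]{Fourth- and arbitrary-order optimal control of the rigid body with one torque per step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
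We study how accurately the minimum-effort maneuver of a rigid body can be computed with one attitude and one torque per time step. For every inertia operator on a compact connected Lie group, with the torque measured in a bi-invariant norm, we give a three-point discrete Lagrange--d'Alembert scheme whose global minimum converges to the true one at order four. Its cost is the usual sum of squared torques, except for three weights at each end. Terms that couple neighboring torques raise the order to any prescribed value on a four-point stencil. Both estimates are uniform for bounded boundary velocities and for maneuver times in a compact subset of $(0,\infty)$. They need neither uniqueness of the optimum nor a second-order condition. We also prove a barrier: for the spherical body on $\SO$, no smooth three-point scheme that is independent of the frames and of the unit of time has effective order five. The scheme of Bloch, Hussein, Leok and Sanyal, proposed as having effective order two, has effective order exactly four for the spherical body and less than two for every other body on $\SO$.
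\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the accuracy with which a geometric discretization computes the least control effort that takes a rigid body from one state to another. Bloch, Hussein, Leok and Sanyal \cite{BHLS} discretized this problem on $\SO$ with one attitude and one torque per step. Each torque is then determined by three consecutive attitudes. They argued that their first-order scheme is conjugate to a St\"ormer--Verlet method, so that the cost should converge at second order for the price of a first-order method. The conjugacy is worked out there for unforced separable systems on a vector space. This leaves open how much accuracy can be gained in the control problem itself without adding unknowns.

We prove the following. In the first two results the group is any compact connected Lie group and the inertia is arbitrary. As in \cite{BHLS}, the torque is measured in a bi-invariant norm.

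\begin{enumerate}
\item A fourth-order discrete Lagrangian, one impulsive torque at each node, and a change of six weights give a three-point scheme whose \emph{global} minimum is within $O(h^4)$ of the true one (Theorem \ref{thm:main}). The same weights give order four for Riemannian cubics on closed manifolds (Corollary \ref{cor:cubics}).
\item For every $r$, the error becomes $O(h^r)$ after a correction of the cost in which each term involves only two neighboring torques. The unknowns and the constraints are unchanged, and the stencil has four points however large $r$ is (Theorem \ref{thm:main}).
\item For the spherical body on $\SO$, four is the highest effective order of a smooth three-point scheme that is independent of the frames and of the unit of time (Theorem \ref{thm:barrier}).
\item On $\SO$, the scheme of \cite{BHLS} attains this bound for the spherical body. For every other body it fails to have effective order two (Theorem \ref{thm:source}).
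\end{enumerate}

The estimates in (1) and (2) are uniform for bounded boundary velocities and for maneuver times in a compact subset of $(0,\infty)$. In particular, they hold where the optimal maneuver is degenerate or not unique.

Error estimates for direct discretizations are usually local and rest on a coercivity condition at the solution \cite{Hager,OJM,COT}. High order is well known to be attainable with internal stages or additional velocity unknowns \cite{Hager,BLV,COT,CFM}. Lie group schemes with one input per step are nevertheless widely used \cite{KM,Teng}, as are three-point energies for curves on manifolds \cite{BA}. For such energies, $\Gamma$-convergence is proved in \cite{HRW}.

Several of our tools come from other settings. Effective order is due to Butcher \cite{Butcher}. That a single double bracket separates a Strang splitting from effective order four goes back to \cite{TI,WHT}, and the relation between splittings, impulsive controls and such brackets is developed in \cite{BLM}. Our starting point is that this bracket vanishes identically for the state--costate system of the rigid body. We exploit this by transformations of the type introduced by Goh \cite{Goh}. Raising the order of a discrete Lagrangian by a correction term is a known device \cite{DM}, and the corrections in (2) follow the idea of on-shell improvement of lattice actions \cite{LW}. The negative results use modified Lagrangians, for which see \cite{Vermeeren}.

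Section \ref{sec:cont} states the continuous-time problem and proves the bracket identity. Section \ref{sec:disc} derives the discrete problem and its necessary conditions, and proves the convergence theorem. Section \ref{sec:limits} treats effective order and its limits.

\section{Continuous-Time Results}\label{sec:cont}

\subsection{Problem Formulation}

Let $G$ be a compact connected matrix Lie group with Lie algebra $\g$. We identify $\g^*$ with $\g$ by an $\Ad$-invariant inner product $\ip{\cdot}{\cdot}$, so that $\ip{a}{[b,c]}$ is alternating. The inertia operator $J:\g\to\g$ is symmetric and positive definite. The state is $x=(R,M)\in S=G\times\g$, where $R$ is the attitude, $M$ is the body momentum, and $\Omega=J^{-1}M$ is the body angular velocity. For $\SO$ we have $\g=\mathbb R^3$ with the cross product.

\begin{prb}\label{pb:cont}
Minimize $\frac12\int_0^T|\tau|^2\,dt$ over $\tau\in L^2([0,T],\g)$ subject to
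\begin{enumerate}
\item the dynamics
\begin{equation}\label{eq:dyn}
\dot R=R\Omega,\qquad \dot M=[M,\Omega]+\tau,
\end{equation}
\item and the boundary conditions $x(0)=x_0^*$, $x(T)=x_T^*$.
\end{enumerate}
\end{prb}

We write $V$ for the optimal cost. The data are called \emph{$\beta$-bounded} if both boundary momenta have norm at most $\beta$ and $\beta^{-1}\le T\le\beta$. Every $C^2$ curve in $G$ is a trajectory, so $V$ is bounded on such data. Free motion preserves $|M|$, and hence
\begin{equation}\label{eq:apriori}
|M(t)|\le\beta+\sqrt T\,\|\tau\|_{L^2}.
\end{equation}
A minimizer therefore exists by weak compactness.

\subsection{The Extremal Flow and a Bracket Identity}

Write a covector on $S$ as $p=(\mu,\lambda)$, where $\ip{p}{(RW,\delta M)}=\ip\mu W+\ip\lambda{\delta M}$. We carry the accumulated cost $s$ as an additional variable, and set
\[
\Zc=T^*S\times\mathbb R,\qquad z=(x,p,s),\qquad \alpha=ds-\ip{p}{dx}.
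\]
For a function $H$ on $T^*S$, let $X_H$ be its Hamiltonian vector field, extended by $\dot s=\ip p{\partial_pH}-H$. By Cartan's formula, the vector fields that preserve $\alpha$ are exactly the fields $X_H$, and
\begin{equation}\label{eq:contact}
\alpha(X_H)=-H,\qquad [X_H,X_{H'}]=X_{X_HH'}.
\end{equation}
In particular, such a field is small if its $\alpha$-value is small in $C^1$.

Put
\[
A=\ip\mu\Omega+\ip\lambda{[M,\Omega]},\qquad B=\tfrac12|\lambda|^2,\qquad X=X_A+X_B.
\]
An \emph{extremal} is an integral curve of $X$. It satisfies \eqref{eq:dyn} with $\tau=\lambda$, the equation $\dot s=\frac12|\lambda|^2$, and the adjoint equations
\begin{equation}\label{eq:adj}
\dot\mu=[\mu,\Omega],\qquad \dot\lambda=-J^{-1}\mu-[\Omega,\lambda]-J^{-1}[\lambda,M].
\end{equation}
Let $\varphi_t$ be the local flow of $X$. Define $y(z)=(M,\lambda,\dot\lambda)\in\g^3$, with $\dot\lambda$ given by \eqref{eq:adj}. Then $(R,y)$ are global coordinates on $T^*S$, and so are $(R,\Omega,\dot\Omega,\ddot\Omega)$.

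The problem is invariant under left translations. It is also invariant under the change of the unit of time
\begin{equation}\label{eq:scaling}
(t,M,\lambda,\mu,s)\mapsto(t/c,\,cM,\,c^2\lambda,\,c^3\mu,\,c^3s),\qquad c>0.
\end{equation}
The exponents of $c$ are called \emph{weights}. Thus the components of $y$ have weights $1,2,3$. By Taylor's theorem, a smooth function of $y$ that is homogeneous for these weights is a polynomial.

The flow of $X_B$ moves $M$ to $M+t\lambda$ and fixes $R,\mu,\lambda$. Therefore
\begin{equation}\label{eq:BA}
X_BA=\ip\mu{J^{-1}\lambda}+\ip\lambda{[M,J^{-1}\lambda]},\qquad
X_BX_BA=\ip\lambda{[\lambda,J^{-1}\lambda]}=0.
\end{equation}
With \eqref{eq:contact}, this proves the following lemma.

\begin{lem}\label{lem:bracket}
For every inertia operator, $[X_B,[X_B,X_A]]=0$.
\end{lem}

\section{Discrete-Time Results}\label{sec:disc}

\subsection{The Discrete Equations of Motion}

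Let $h=T/N$ with $N\ge8$, and $t_k=kh$. We keep the kinematics $R_{k+1}=R_k\exp\xi_k$, $\xi_k=h\Omega_k$, of \cite{BHLS}. As discrete Lagrangian we take $h^{-1}l(\xi_k)$, where
\[
l(\xi)=\tfrac12\ip{J\xi}\xi-\tfrac1{24}\ip{J^{-1}[J\xi,\xi]}{[J\xi,\xi]}.
\]
The virtual work is $\sum_k hb_k\ip{\tau_k}{W_k}$, where $\delta R_k=R_kW_k$ and the $b_k$ are the weights of Gregory's quadrature rule:
\[
b_0=b_N=\tfrac38,\qquad b_1=b_{N-1}=\tfrac76,\qquad b_2=b_{N-2}=\tfrac{23}{24},\qquad b_k=1\ \text{otherwise}.
\]
Varying the kinematics gives
\begin{equation}\label{eq:dexp}
\frac{1-e^{-\ad_{\xi_k}}}{\ad_{\xi_k}}\,\delta\xi_k=W_{k+1}-e^{-\ad_{\xi_k}}W_k.
\end{equation}
The variation of $h^{-1}l(\xi_k)$ is therefore $\ip{M^-_{k+1}}{W_{k+1}}-\ip{M_k^+}{W_k}$, where
\begin{equation}\label{eq:drift}
hM_k^+=\frac{\ad_{\xi_k}}{1-e^{-\ad_{\xi_k}}}\nabla l(\xi_k),\qquad
M_{k+1}^-=e^{-\ad_{\xi_k}}M_k^+,\qquad R_{k+1}=R_k\exp\xi_k.
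\end{equation}
The discrete Lagrange--d'Alembert principle becomes
\begin{equation}\label{eq:kick}
M_k^+=M_k^-+hb_k\tau_k.
\end{equation}

We restrict $\xi_k$ to a fixed small neighborhood of $0$, on which the first equation in \eqref{eq:drift} determines $\xi_k$ as a smooth function of $hM_k^+$. Then \eqref{eq:drift} defines the \emph{drift} $\Psi_h:(R_k,M_k^+)\mapsto(R_{k+1},M_{k+1}^-)$. It is smooth in $(h,x)$ and preserves $|M|$.

\begin{lem}\label{lem:drift}
On compact sets, $\Psi_h$ and its derivatives in $x$ agree with the free flow over time $h$ up to $O(h^5)$.
\end{lem}

\begin{proof}
The free flow is given by \eqref{eq:drift} with $l$ replaced by $l^e(\xi)=\frac12d(I,\exp\xi)^2$, where $d$ is the distance of the kinetic energy metric. The short geodesic to $\exp\xi$ is $\exp(t\xi)\exp W(t)$, $0\le t\le1$, with $W(0)=W(1)=0$ and $W=O(|\xi|^2)$ in $C^1$. The action of any path of this form is
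\[
\tfrac12\ip{J\xi}\xi+\int_0^1\Big(\ip{[J\xi,\xi]}W+\tfrac12\ip{J\dot W}{\dot W}\Big)dt+O(|\xi|^5).
\]
Minimizing over $W$ gives $l^e=l+O(|\xi|^5)$. Both functions are even, since $d(I,R)=d(I,R^{-1})$, so the difference is $O(|\xi|^6)$. The two values of $\xi_k$ then differ by $O(h^5)$, and the claim follows.
\end{proof}

\subsection{Problem Formulation}

Fix an integer $r\ge4$, and let
\[
y_k=\Big(M_k^+,\ \tau_k,\ \frac{\tau_{k+1}-\tau_k}h\Big),\qquad
C_k=\varrho\sum_{m=4}^{r-1}h^m\big(hF_m+\delta_{k0}E_m\big),\qquad 0\le k\le N-1.
\]
Here $E_m$ and $F_m$ are polynomials on $\g^3$, constructed in Section \ref{sec:any}, and $\varrho$ is a smooth cutoff function. For $r=4$ we have $C_k=0$.

\begin{prb}\label{pb:disc}
Minimize
\[
\Jc_h=\sum_{k=0}^N\frac{hb_k}2|\tau_k|^2+\sum_{k=0}^{N-1}C_k(y_k)
\]
subject to
\begin{enumerate}
\item the discrete dynamics \eqref{eq:drift} for $0\le k<N$ and \eqref{eq:kick} for $0\le k\le N$,
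\item and the boundary conditions $(R_0,M_0^-)=x_0^*$, $(R_N,M_N^+)=x_T^*$.
\end{enumerate}
\end{prb}

We write $V_h$ for the optimal cost. An interior torque $\tau_k$ is an explicit function of $R_{k-1},R_k,R_{k+1}$. Each term of $\Jc_h$ thus involves at most three consecutive attitudes if $r=4$, and at most four in general.

\subsection{Discrete Necessary Conditions}

Let $z_k=(R_k,M_k^-,\mu_k,\lambda_k,s_k)\in\Zc$ collect the state, the multiplier and the accumulated cost before the $k$th impulse. The multiplier rule, in normal form, says that $z_{k+1}$ is obtained from $z_k$ in three stages:
\begin{enumerate}
\item add $hb_k\tau_k$ to $M$ and $\frac12hb_k|\tau_k|^2$ to $s$;
\item add $\partial_1C_k(y_k)$ to $\lambda$ and $C_k(y_k)$ to $s$;
\item apply the cotangent lift of $\Psi_h$.
\end{enumerate}
At $k=N$ only the first stage is applied, and we call the result $z_N^+$. With $C_{-1}=C_N=0$, stationarity in $\tau_k$ reads
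\begin{equation}\label{eq:stat}
\tau_k=\lambda_k-\frac1{hb_k}\Big(\partial_2C_k(y_k)+\frac{\partial_3C_{k-1}(y_{k-1})-\partial_3C_k(y_k)}h\Big).
\end{equation}

Since $C_k$ contains the factor $h^4$, the difference $\tau_k-\lambda_k$ is $h^2$ times a smooth function of $(h,y_{k-1},y_k)$. Also, the first stage does not change $\lambda$. Regarding $\Zc$ as a submanifold of a Euclidean space, we can therefore write the conditions for $0\le k<N$ as
\begin{equation}\label{eq:system}
\begin{aligned}
z_{k+1}&=z_k+hU_k(h,z_k,y_k),\\
y_k&=y(z_k)+hY_k(h,z_k,y_{k-1},y_k,y_{k+1}).
\end{aligned}
\end{equation}
The arguments $y_{-1}$ and $y_N$ do not occur. The functions $U_k,Y_k$ are smooth, and they depend on $k$ and $N$ only through $\min(k,4)$ and $\min(N-k,4)$. Moreover, $U_k(0,z,y(z))=X_A+b_kX_B$.

In this subsection and the next two, estimates are uniform over extremals that remain in a compact set on $[0,T]$, with $T$ in a compact subset of $(0,\infty)$.

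\begin{lem}\label{lem:ivp}
Let $z(t)$ be such an extremal. For small $h$, system \eqref{eq:system} has a solution with $z_0=z(0)$ and
\[
z_k=z(t_k)+O(h),\qquad y_k=y(z(t_k))+O(h).
\]
It depends smoothly on $z_0$ and on parameters in the $C_k$, and the estimates also hold for first derivatives in $z_0$. Conversely, for small $h$, every solution that remains in a given compact set arises in this way.
\end{lem}

\begin{proof}
Modify $U_k$, $Y_k$ and $y$ outside a large compact set so that they are globally Lipschitz. Given a sequence $(y_k)$, the first equation determines $(z_k)$, and the second then gives a new sequence $(y_k)$. In the norm $\max_k e^{-\kappa t_k}|y_k|$, this map has Lipschitz constant $O(1/\kappa)+O(he^{\kappa h})$. It is a contraction for $\kappa$ large and $h$ small.

The sampled extremal has defect $O(h)$ in the second equation. In the first it has defect $O(h^2)$, except at a bounded number of steps where the defect is $O(h)$. This gives the estimates, and shows that the modification plays no role. Differentiating \eqref{eq:system} gives a system of the same form, to which the same argument applies.

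Conversely, a bounded solution has $y_k=y(z_k)+O(h)$. By Gronwall's inequality, the extremal through $z_0$ stays within $O(h)$ of $(z_k)$, and so it exists on $[0,T]$. Uniqueness follows from the contraction property.
\end{proof}

Define $\Phi_{h,T}(z_0)=z_N^+$. Suppose that the cost depends on a parameter $\epsilon$. Along any family of solutions, the multiplier rule gives
\[
d\Jc_h=\ip{p_N}{dx_N^+}-\ip{p_0}{dx_0}+\partial_\epsilon\Jc_h\,d\epsilon,
\]
where $\partial_\epsilon\Jc_h$ is the derivative at a fixed trajectory. In other words,
\begin{equation}\label{eq:envelope}
\Phi_{h,T}^*\alpha=\alpha,\qquad \alpha(\partial_\epsilon\Phi_{h,T})=\partial_\epsilon\Jc_h.
\end{equation}

\subsection{Order Four}\label{sec:four}

Let $r=4$, so that $\tau_k=\lambda_k$. By Lemma \ref{lem:drift}, replacing $\Psi_h$ by the free flow changes the solution by $O(h^4)$. After this replacement the solution is a curve $\zeta_0(t)$ that follows $X_A$ between nodes and jumps by $\exp(hb_kX_B)$ at $t_k$. Here $\exp(aZ)$ is the flow of the field $Z$ over time $a$.

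Introduce the kernels
\[
K_1(t)=\sum_{t_k\le t}hb_k-t,\qquad K_{j+1}(t)=\int_0^tK_j.
\]
Let $P_j$ be the normalized Bernoulli polynomials on $[0,1]$: $P_0=1$, and $P_j'=P_{j-1}$ and $\int_0^1P_j=0$ for $j\ge1$. At $t=2h$ the weights give
\[
K_1=h/2,\qquad K_2=-h^2/12,\qquad K_3=0.
\]
These are the values $-h^jP_j(0)$. Hence, with $\theta$ the fractional part of $t/h$,
\[
K_j(t)=-h^jP_j(\theta)\qquad(j=1,2,3,\quad 2h\le t<T-2h).
\]
As $P_3$ has mean zero, $K_j=O(h^j)$ on $[0,T]$ for $j\le4$. By the symmetry of the weights and the identity $P_j(1-\theta)=(-1)^jP_j(\theta)$, the kernels $K_1,K_2,K_3$ vanish at $T$.

Set $Z_0=X_B$ and $Z_{j+1}=[Z_j,X]$, and define
\[
\zeta_{j+1}(t)=\exp\big(-K_{j+1}(t)Z_j\big)\,\zeta_j(t),\qquad j=0,1,2,3.
\]
The curve $\zeta_1$ is continuous and starts at $z_0$. By Lemma \ref{lem:bracket} it satisfies exactly
\[
\dot\zeta_1=X_B+\exp(K_1X_B)^*X_A=X+K_1Z_1.
\]
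Suppose that $\dot\zeta_j=X+K_jZ_j+O(h^4)$ for some $j\in\{1,2,3\}$. Since $K_{j+1}^2=O(h^4)$, we obtain
\[
\dot\zeta_{j+1}=\exp(K_{j+1}Z_j)^*X+O(h^4)=X+K_{j+1}Z_{j+1}+O(h^4).
\]
Thus $\dot\zeta_4=X+O(h^4)$, and $\zeta_4(t)=z(t)+O(h^4)$. After the last impulse we have $\zeta_0(T)=\zeta_4(T)+O(h^4)$.

For $3\le k\le N-3$, the point $\zeta_1(t_k)$ has the same $R$ and $\lambda$ as $\zeta_0(t_k)$, and
\[
z(t_k)=\exp\big(\tfrac{h^2}{12}Z_1\big)\zeta_1(t_k)+O(h^4).
\]
By \eqref{eq:BA}, the field $Z_1$ has $\dot R=RJ^{-1}\lambda$ and $\dot\lambda=[\lambda,J^{-1}\lambda]$, so it preserves $\Ad_R\lambda$. We have proved the following.

\begin{prop}\label{prop:four}
For $r=4$ we have $\Phi_{h,T}=\varphi_T+O(h^4)$. For $3\le k\le N-3$,
\begin{equation}\label{eq:post}
R(t_k)=R_k\exp\big(\tfrac{h^2}{12}J^{-1}\tau_k\big)+O(h^4),\qquad
\Ad_{R(t_k)}\tau(t_k)=\Ad_{R_k}\tau_k+O(h^4).
\end{equation}
\end{prop}

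\subsection{Arbitrary Order}\label{sec:any}

\begin{prop}\label{prop:any}
There are polynomials $E_m$ and $F_m$, $m\ge4$, of weights $m+3$ and $m+4$, such that for $\varrho=1$ and every $r\ge4$,
\[
\Phi_{h,T}=\varphi_T+O(h^r).
\]
They do not depend on $h$, $T$ or the boundary data.
\end{prop}

\begin{proof}
\emph{Step 1: the error is local.} For any choice of the polynomials and any $q$, we show that
\begin{equation}\label{eq:structure}
\Phi_{h,T}=\exp(T\tilde X_h)\circ\chi_h+O(h^q)\quad\text{in }C^1,
\end{equation}
where the vector field $\tilde X_h=X+O(h)$ and the map $\chi_h=\mathrm{id}+O(h)$ are smooth in $h$ and independent of $T$.

We first claim that $y_k=\eta_k(h,z_k)+O(h^q)$. Here the $\eta_k$ are smooth, and depend on $k$ and $N$ only through $\min(k,n)$ and $\min(N-k,n)$ for some $n=n(q)$. For $q=1$ take $\eta_k=y$. If the claim holds for $q$, then
\[
z_{k+1}=\psi_k(h,z_k)+O(h^{q+1}),\qquad \psi_k(h,z)=z+hU_k(h,z,\eta_k(h,z)).
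\]
The maps $\psi_k$ are close to the identity and can be inverted. So $z_{k\pm1}$, and hence $y_{k\pm1}$, are smooth functions of $(h,z_k)$ up to $O(h^q)$. Substituting in the second equation of \eqref{eq:system} proves the claim for $q+1$. The new remainder is $h$ times a smooth function that vanishes with the old remainders. As the derivatives in $z_0$ are bounded by Lemma \ref{lem:ivp}, these estimates hold in $C^1$.

Apart from $n$ steps at each end, the $\psi_k$ are one and the same one-step method, consistent with $X$. By backward error analysis \cite[Ch.~IX]{HLW}, this method equals $\exp(h\hat X_h)+O(h^{q+1})$ for a vector field $\hat X_h=X+O(h)$ that is polynomial in $h$. Collecting the steps at the two ends into maps $\chi_h^\pm$ gives
\[
\Phi_{h,T}=\chi_h^+\circ\exp\big((T-2nh)\hat X_h\big)\circ\chi_h^-+O(h^q).
\]
This is \eqref{eq:structure}, with $\tilde X_h=(\chi_h^+)_*\hat X_h$ and $\chi_h=\chi_h^+\circ\exp(-2nh\hat X_h)\circ\chi_h^-$.

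\emph{Step 2: the leading error.} Suppose that the polynomials with indices below $m$ give $\Phi_{h,T}=\varphi_T+O(h^m)$. For $m=4$ this is Proposition \ref{prop:four}. If $\chi_h=\mathrm{id}+h^j\mathsf E+O(h^{j+1})$ and $\tilde X_h=X+h^j\mathsf F+O(h^{j+1})$, then \eqref{eq:structure} gives
\[
\varphi_{-T}\circ\Phi_{h,T}=\mathrm{id}+h^j\mathsf D_T+O(h^{j+1})\ \text{ in }C^1,\qquad
\mathsf D_T=\mathsf E+\int_0^T\varphi_t^*\mathsf F\,dt.
\]
For $j<m$ we get $\mathsf D_T=0$ for all small $T>0$, and so $\mathsf E=\mathsf F=0$. Hence the expansion holds with $j=m$.

By \eqref{eq:envelope}, the field $\mathsf D_T$ preserves $\alpha$ for each small $T>0$, and therefore so do $\mathsf E$ and $\mathsf F$. Define
\[
E_m=-\alpha(\mathsf E),\qquad F_m=-\alpha(\mathsf F).
\]
These functions are determined by the maps $\Phi_{h,T}$ and inherit their symmetries. By left invariance they are functions of $y$. By invariance under \eqref{eq:scaling}, with $h\mapsto h/c$, they have weights $m+3$ and $m+4$. They are therefore polynomials, and adding them to the cost preserves both symmetries.

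\emph{Step 3: cancellation.} Add the term
\[
\epsilon h^m\Big(E_m(y_0)+h\sum_kF_m(y_k)\Big),\qquad 0\le\epsilon\le1,
\]
to the cost, and let $\Phi^\epsilon$ be the resulting map. By \eqref{eq:envelope}, the vector field $(d\Phi^\epsilon)^{-1}\partial_\epsilon\Phi^\epsilon$ preserves $\alpha$. By \eqref{eq:envelope} and Lemma \ref{lem:ivp}, its $\alpha$-value is
\[
h^m\Big(E_m+\int_0^TF_m\circ\varphi_t\,dt\Big)+O(h^{m+1})=-h^m\alpha(\mathsf D_T)+O(h^{m+1})\quad\text{in }C^1.
\]
By \eqref{eq:contact}, the field itself is $-h^m\mathsf D_T+O(h^{m+1})$. Since $d\Phi^\epsilon=d\varphi_T+O(h)$, integration in $\epsilon$ gives
\[
\Phi^1=\Phi^0-h^m\,d\varphi_T(\mathsf D_T)+O(h^{m+1})=\varphi_T+O(h^{m+1}).
\]
This completes the induction.
\end{proof}

\subsection{Convergence of the Global Minimum}

It remains to pass from initial value problems to global minima. Let $\Ec$ be the map from the torque to the terminal state, in either problem, with the initial state fixed. In the discrete case we use the norm $\|\tau\|^2=\sum hb_k|\tau_k|^2$.

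\begin{lem}\label{lem:steer}
For all $\beta$ and $\gamma$ there are $c,h_0>0$ with the following property. For $\beta$-bounded data, $\|\tau\|\le\gamma$ and, in the discrete case, $h\le h_0$,
\[
\|d\Ec(\tau)^*p\|\ge c|p|\quad\text{for all }p.
\]
If moreover $\|\tau\|\le\gamma-1$, then every state at distance $\epsilon\le c$ from $\Ec(\tau)$ is reached by a torque within $\epsilon/c$ of $\tau$.
\end{lem}

\begin{proof}
The bound \eqref{eq:apriori} holds in both cases. So the momenta, interpolated linearly in the discrete case, are bounded and uniformly H\"older continuous. The torque $d\Ec(\tau)^*p$ is the $\lambda$-component of the adjoint solution with terminal value $p$. In continuous time the adjoint system is \eqref{eq:adj}. In discrete time it is the Euler method for \eqref{eq:adj}, up to a relative error $O(h^2)$ per step.

Suppose the inequality fails. Then there is a sequence with $|p|=1$ and $\|\lambda\|\to0$, and with $h\to0$ in the discrete case. By the Arzel\`a--Ascoli theorem we obtain a nonzero solution of \eqref{eq:adj}, for some continuous $M$, with $\lambda\equiv0$. The second equation in \eqref{eq:adj} then gives $\mu\equiv0$, a contradiction.

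For the last statement, lift a shortest path to the desired state by the minimum-norm right inverse of $d\Ec$, whose norm is at most $1/c$.
\end{proof}

\begin{thm}\label{thm:main}
Let $G$ be compact and connected, let $J$ be any inertia operator, and let $r\ge4$. Take $E_m,F_m$ from Proposition \ref{prop:any}. Given $\beta$, let $\varrho$ have compact support and equal one on a sufficiently large ball. Then there are $C,h_0>0$ such that the following hold for all $\beta$-bounded data and all $h=T/N\le h_0$.
\begin{enumerate}
\item Problem \ref{pb:disc} has a global minimizer, and
\[
|V_h-V|\le Ch^r.
\]
\item For every global minimizer, the extremal with the same initial state and multiplier exists on $[0,T]$. It ends within $Ch^r$ of $x_T^*$, and its cost is within $Ch^r$ of $V$.
\item If $r=4$, in which case neither corrections nor a cutoff appear, this extremal is related to the minimizer by \eqref{eq:post}.
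\end{enumerate}
\end{thm}

\begin{proof}
On bounded sets of torques we have $|\delta y_k|=O(h^{-3/2})\|\delta\tau\|$. Because of the cutoff, $\sum C_k(y_k)$ is therefore $O(h^4)$, and its gradient has norm $O(h^{5/2})$. Both are at most one for small $h$. In particular, $\Jc_h$ is Lipschitz on bounded sets, uniformly in $h$.

\emph{Upper bound.} By Lemma \ref{lem:steer}, a minimizer of Problem \ref{pb:cont} satisfies $\tau=d\Ec(\tau)^*p$ with $|p|\le\|\tau\|/c$. It is thus an extremal in a compact set determined by $\beta$. Choose the ball to contain the corresponding values of $y$ in its interior. By Proposition \ref{prop:any}, the discrete solution with the same initial point ends within $O(h^r)$ of $x_T^*$ and has cost $V+O(h^r)$. Lemma \ref{lem:steer} corrects its terminal state at a further cost $O(h^r)$. Hence Problem \ref{pb:disc} is feasible and $V_h\le V+O(h^r)$.

\emph{Lower bound.} A discrete torque of cost at most $V+1$ has $\frac12\|\tau\|^2\le V+2$. So a global minimizer exists, and by Lemma \ref{lem:steer} it satisfies the multiplier rule in normal form,
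\[
d\Ec(\tau)^*p_N=\tau+\nabla\sum C_k(y_k).
\]
This bounds $p_N$. The backward recursion then bounds all $p_k$ and all $(\lambda_{k+1}-\lambda_k)/h$. The derivatives of $C_k$ are $O(h^4)$ everywhere, so \eqref{eq:stat} gives $\tau_k=\lambda_k+O(h^2)$, and the $y_k$ are bounded too.

The threshold for $h$ depends on $\varrho$, but below it all these bounds are independent of $\varrho$. We may therefore choose the ball so that it also contains these $y_k$ in its interior. The minimizer is then a bounded solution of \eqref{eq:system} with $\varrho=1$.

By Lemma \ref{lem:ivp} and Proposition \ref{prop:any}, the extremal with the same initial point exists on $[0,T]$, ends within $O(h^r)$ of $x_T^*$, and has cost $V_h+O(h^r)$. Correcting its terminal state by Lemma \ref{lem:steer} gives $V\le V_h+O(h^r)$. This proves (1) and (2). Statement (3) follows from Proposition \ref{prop:four}.
\end{proof}

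The identity \eqref{eq:BA} holds because free motion preserves the norm used in the cost. This is also true for Riemannian cubics.

\begin{cor}\label{cor:cubics}
Let $Q$ be a closed connected Riemannian manifold. Let $V$ be the minimum of $\frac12\int_0^T|\nabla_t\dot q|^2dt$ for prescribed end points and end velocities. Let $V_h$ be the minimum of $\sum_{k=0}^N|a_k|^2/(2hb_k)$ over broken geodesics with these end points and with breaks at the $t_k$. Here $a_k$ is the jump in velocity at $t_k$, and the prescribed velocities are used before $0$ and after $T$. Then $|V_h-V|=O(h^4)$, uniformly for $\beta$-bounded data.
\end{cor}

\begin{proof}
Take $S=TQ$, with the geodesic flow as drift. Embed $Q$ isometrically in $\mathbb R^n$, and let the force be the tangential part of a control $\tau\in\mathbb R^n$. This changes neither minimum. If $M$ denotes the velocity components in a local orthonormal frame $e_i$, then
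\[
\dot q=\sum M_ie_i(q),\qquad \dot M=\Gamma_q(M,M)+\Pi_q\tau,
\]
with $\ip M{\Gamma_q(M,M)}=0$ and $\Pi_q\Pi_q^T=I$. The stationary control is $\tau=\Pi_q^T\lambda$. Thus $B=\frac12|\lambda|^2$, the stationary impulses are flows of $X_B$, and $X_BX_BA=2\ip\lambda{\Gamma_q(\lambda,\lambda)}=0$. The argument of Section \ref{sec:four} gives $\Phi_{h,T}=\varphi_T+O(h^4)$.

In Lemma \ref{lem:steer}, the equation for the multiplier of $q$ acquires a term bilinear in $\tau$ and $\lambda$. Since $\|\tau\|$ is bounded, the multipliers remain bounded and equicontinuous. Again $\lambda\equiv0$ forces $p=0$, because the $e_i$ span the tangent space. The proof of Theorem \ref{thm:main} with $r=4$ now applies.
\end{proof}

\section{Effective Order and the Limits of Symplectic Equivalence}\label{sec:limits}

\subsection{Three-Point Schemes}

A \emph{three-point scheme} is a discrete cost
\[
\sum_kh\,\ell(h,v_k,u_k),\qquad v_k=\frac{\Omega_k+\Omega_{k-1}}2,\qquad u_k=\frac{\Omega_k-\Omega_{k-1}}h,
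\]
where $\ell$ is smooth near $h=0$ and $\ell(0,v,u)=L(v,u):=\frac12|Ju+[v,Jv]|^2$. A \emph{discrete extremal} is a sequence at which this sum is stationary in each interior $R_k$. Away from the ends, Problem \ref{pb:disc} with $r=4$ is a three-point scheme. So is the scheme of \cite{BHLS}, for which
\begin{equation}\label{eq:source}
\ell=\tfrac12|\tau_k|^2,\qquad h\tau_k=\Ad_{\exp(h\Omega_k)}J\Omega_k-J\Omega_{k-1}.
\end{equation}

\begin{defn}\label{def:eff}
A three-point scheme has \emph{effective order $r$} if there are maps $\psi_h:\Zc\to\Zc$, $\pi_h:T^*S\to G$ and $\sigma_h:T^*S\to\mathbb R$, defined on each compact set for small $h$ and jointly smooth, such that:
\begin{enumerate}
\item $\psi_h=\varphi_h+O(h^{r+1})$, $\psi_h$ commutes with translations in $s$, and $\pi_0=R$;
\item for every orbit $(z_k)$ of $\psi_h$, the attitudes $R_k=\pi_h(z_k)$ form a discrete extremal, and
\[
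h\,\ell(h,v_k,u_k)=s_{k+1}-s_k+\sigma_h(z_{k+1})-\sigma_h(z_k).
\]
\end{enumerate}
\end{defn}

Thus the discrete extremals and their costs are obtained by processing a method of order $r$. This is the case whenever the discrete necessary conditions, with the running cost, are conjugate to such a method by a smooth near-identity map that commutes with translations in $s$. We do not require the conjugacy to be symplectic.

Evaluate $\ell$ at the points $R(t-h),R(t),R(t+h)$ of a smooth curve and expand in $h$. The result is a formal series
\[
\Lc=L+h\Lc_1+h^2\Lc_2+\cdots,
\]
whose coefficients are functions of finitely many derivatives of $\Omega$. Let $\EL(\Lc)$ be its Euler--Lagrange expression, so that $\delta\Lc=\ip{\EL(\Lc)}W$ up to a total derivative. By varying $\int\ell\,dt$, one sees that $\EL(\Lc)$ is the expansion of the discrete stationarity condition.

The map $\psi_h$ is formally the flow of a field $X+O(h^r)$. So Definition \ref{def:eff} implies that, along extremals $z(t)$, the curves $\gamma_h(t)=\pi_h(z(t))$ satisfy
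\begin{equation}\label{eq:formal}
\EL(\Lc)[\gamma_h]=O(h^r),\qquad \Lc[\gamma_h]=L[\gamma_0]+X\tilde\sigma_h+O(h^r),
\end{equation}
for a formal series $\tilde\sigma_h$ of smooth functions on $T^*S$. For a general series $\Lc$ we take \eqref{eq:formal}, with a formal $\pi_h$, as the meaning of effective order $r$.

Two operations preserve this property. The first is the addition of a total derivative of order $h$. The second is a \emph{substitution} $R\mapsto R\exp(hW_1+h^2W_2+\cdots)$, where the $W_j$ are functions of derivatives of $\Omega$. Indeed, a substitution is formally invertible, and the new Euler--Lagrange expression is obtained from the old one by a formal linear differential operator.

\begin{lem}\label{lem:cob}
If $\Lc=L+h^mF+O(h^{m+1})$ has effective order $m+1$, then $F=X\sigma$ along extremals, for a smooth left-invariant function $\sigma$ on $T^*S$.
\end{lem}

\begin{proof}
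Differentiate the second identity in \eqref{eq:formal} with respect to $h$. Up to $X$-derivatives of functions on $T^*S$, the left side gives
\[
(\partial_h\Lc)[\gamma_h]+\ip{\EL(\Lc)[\gamma_h]}{\gamma_h^{-1}\partial_h\gamma_h}=mh^{m-1}F[\gamma_0]+O(h^m),
\]
and the right side gives $O(h^m)$. Hence $F=X\sigma$. Averaging over $G$ makes $\sigma$ left-invariant.
\end{proof}

\subsection{The Scheme of Bloch, Hussein, Leok and Sanyal}

\begin{thm}\label{thm:source}
The interior scheme of Problem \ref{pb:disc} with $r=4$ has effective order four. If $[J\Omega,\Omega]\equiv0$, the scheme \eqref{eq:source} coincides with it. Otherwise \eqref{eq:source} does not have effective order two. On $\SO$, the first case occurs only for the spherical body.
\end{thm}

\begin{proof}
Apply the transformations of Section \ref{sec:four} over one interior step, choosing the primitive $K_4$ to vanish at the nodes. They show that the step from the middle of one impulse to the middle of the next is conjugate to $\varphi_h+O(h^5)$ by $\exp(\frac{h^2}{12}Z_1)$. This proves the first statement. If $[J\Omega,\Omega]\equiv0$, both schemes have $h\tau_k=J(\Omega_k-\Omega_{k-1})$.

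Now suppose that \eqref{eq:source} has effective order two. On a smooth curve, $v_k=\Omega+O(h^2)$ and $u_k=\dot\Omega+O(h^2)$. With $\tau=\dot M+[\Omega,M]$, this gives
\[
\tau_k=\tau+\tfrac h2\big([\dot\Omega,M]+[\Omega,\tau]\big)+O(h^2),\qquad \Lc_1=\tfrac12\ip\tau{[\dot\Omega,M]}.
\]
By Lemma \ref{lem:cob}, $\Lc_1=X\sigma$. Write $\sigma=\sigma_0(M)+\sigma_1(M,p)+O(|p|^2)$, with $\sigma_1$ linear in $p$. The field $X_A$ preserves the degree in $p$, and $X_B$ raises it by one. The terms of degree zero show that $\sigma_0$ is a first integral of free motion. The terms of degree one give
\begin{equation}\label{eq:degone}
X_A\sigma_1+\ip\lambda{\nabla\sigma_0}=\tfrac12\ip\lambda{[J^{-1}[M,\Omega],M]}.
\end{equation}
Along a free motion, both $p=(0,M)$ and $p=(0,\Omega)$ are bounded solutions of \eqref{eq:adj}.

Take $p=(0,M)$, so that the right side of \eqref{eq:degone} vanishes. Since $\sigma_0(cM)$ is a first integral for every $c$, so is $\ip M{\nabla\sigma_0}$. By \eqref{eq:degone} it is also the time derivative of a bounded function, and so it is zero. Thus $\sigma_0$ is constant on rays, and hence constant.

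Next take $p=(0,\Omega)$. Then \eqref{eq:degone} says that $\frac12\ip{J^{-1}[M,\Omega]}{[M,\Omega]}$ is the derivative of a smooth function of $M$ along the field $[M,\Omega]$. This field is divergence free and tangent to spheres. Integrating over the ball $|M|\le1$ gives $[M,\Omega]\equiv0$.
\end{proof}

\begin{rem}
The derivation of \eqref{eq:source} in \cite{BHLS} omits the operator on the left of \eqref{eq:dexp}; compare \cite{BRM,KM}. As a result, the unforced scheme dissipates energy. With $\Delta M=J\Omega_{k-1}-J\Omega_k$ it has $\ip{\Omega_k}{\Delta M}=0$, so the energy falls by $\frac12\ip{J^{-1}\Delta M}{\Delta M}$ at each step.
\end{rem}

\subsection{An Order Barrier}

Let $G=\SO$ and $J=I$. Write $v=\Omega$, $u=\dot\Omega$ and $w=\ddot\Omega$. Then $L=\frac12|u|^2$ and $\EL(L)=\dot w-w\times v$. We first find the error of the basic scheme $\ell=\frac12|u_k|^2$.

\begin{lem}\label{lem:normal}
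There is a substitution after which
\[
v_k=v+O(h^2),\qquad u_k=u-h^4\dot\Xi+O(h^5),\qquad \Xi=\tfrac1{1440}\,u\times(u\times v)+\kappa\,u\times w,
\]
where $\kappa$ is a constant.
\end{lem}

\begin{proof}
We use formal series whose coefficients depend on $t$ and on the fractional part $\theta$ of $t/h$. For a smooth $\g$-valued function $\omega(t)$, put
\[
\tilde\Omega=\sum_{j\ge0}(-h)^jP_j(\theta)\,\omega^{(j)},\qquad
\eta=-\sum_{j\ge2}(j-1)(-h)^jP_j(\theta)\,\omega^{(j-1)}.
\]
Differentiation shows that $\tilde\Omega$ is constant on each step and that $\tilde\Omega=\omega+\dot\eta$. Among the $P_j$, only $P_1$ takes different values at $0$ and $1$. So $\eta$ is continuous, and $\tilde\Omega$ jumps by $h\dot\omega$ at each node. Let $\tilde R$ be a curve with body velocity $\tilde\Omega$. Its nodal values have $u_k=\dot\omega(t_k)$ and $v_k=\omega(t_k)+O(h^2)$.

The body velocity of $\tilde R\exp(-\eta)$ is
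\[
e^{\ad_\eta}(\omega+\dot\eta)-\frac{e^{\ad_\eta}-1}{\ad_\eta}\dot\eta
=\omega+[\eta,\omega]+\tfrac12[\eta,\dot\eta]+\tfrac12[\eta,[\eta,\omega]]+O(h^5).
\]
Take the mean in $\theta$. The term $[\eta,\omega]$ has mean zero. Up to $O(h^5)$, the term $[\eta,\dot\eta]$ is $h^4[\dot\omega,\ddot\omega]$ times a polynomial in $\theta$. Since $\int_0^1P_2^2=1/720$, the mean is $\omega+h^4\Xi+O(h^5)$, with $\Xi$ evaluated on $\omega$.

Now write $\tilde R\exp(-\eta)=R\exp\zeta$. We choose $\zeta=O(h^3)$, periodic and of mean zero in $\theta$, so that the body velocity $\Omega$ of $R$ is independent of $\theta$. At each order this requires only a primitive of a function of mean zero. The body velocity of $R\exp\zeta$ is $\Omega+[\Omega,\zeta]+\dot\zeta+O(h^5)$, and its mean is $\Omega+O(h^5)$. Therefore $\Omega=\omega+h^4\Xi+O(h^5)$. Solve this formally for $\omega$ in terms of $\Omega$. The required substitution is $R\mapsto R\exp\zeta\exp\eta$, evaluated at $\theta=0$.
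\end{proof}

Three-point schemes are independent of the spatial frame by construction. For the spherical body, independence of the body frame and of the unit of time means that
\begin{equation}\label{eq:intrinsic}
\ell(h,Qv,Qu)=\ell(h,v,u),\qquad \ell(h/c,cv,c^2u)=c^4\ell(h,v,u)
\end{equation}
for $Q\in\SO$ and $c>0$.

\begin{thm}\label{thm:barrier}
For the spherical body on $\SO$, no three-point scheme satisfying \eqref{eq:intrinsic} has effective order five.
\end{thm}

\begin{proof}
Let $g_{ij}$ be the Gram matrix of $v,u,w$, so that $g_{ij}$ has weight $i+j$. Let $\Delta=\det(v,u,w)$, of weight six. Every rotation-invariant polynomial in $v,u,w$ is uniquely of the form $f+\Delta f'$, with $f$ and $f'$ polynomials in the six algebraically independent $g_{ij}$. Along extremals,
\begin{gather*}
Xg_{11}=2g_{12},\qquad Xg_{12}=g_{22}+g_{13},\qquad Xg_{22}=2g_{23},\\
Xg_{13}=g_{23},\qquad Xg_{23}=g_{33}+\Delta.
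\end{gather*}
Suppose that $F$ in Lemma \ref{lem:cob} is an invariant polynomial of weight $m+4$. We can average $\sigma$ over rotations. Since $X$ raises weights by one, we can then replace $\sigma$ by the part of its Taylor series of weight $m+3$. So $\sigma$ may be taken to be an invariant polynomial of that weight.

Assume that $\ell$ has effective order five. By \eqref{eq:intrinsic},
\[
\ell=\tfrac12|u|^2+hc_1+h^2c_2+h^3c_3+h^4c_4+O(h^5),
\]
where $c_m$ is a polynomial of weight $m+4$ in $g_{11},g_{12},g_{22}$.

\emph{Order $h$.} The only monomial of weight five is $g_{11}g_{12}$. At $(v_k,u_k)$ we have
\[
hg_{11}g_{12}+\tfrac14h^3g_{12}g_{22}=\tfrac14\big(|\Omega_k|^4-|\Omega_{k-1}|^4\big),
\]
and the expansion of the right side is a total derivative. Subtracting a multiple of it, we may assume $c_1=0$.

\emph{Order $h^2$.} Make the substitution of Lemma \ref{lem:normal}. Then $\Lc=L+h^2c_2+O(h^3)$, so $c_2$ is a combination of
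\[
Xg_{23}=g_{33}+\Delta,\qquad X(g_{11}g_{12})=2g_{12}^2+g_{11}g_{22}+g_{11}g_{13}.
\]
No nonzero combination is independent of $w$. Hence $c_2=0$. Since $-\ip u{\dot\Xi}$ and $\ip w\Xi$ differ by a total derivative, we may now take
\[
\Lc=L+h^3c_3+h^4\Big(c_4+\tfrac1{1440}\big(g_{12}g_{23}-g_{22}g_{13}\big)\Big)+O(h^5).
\]

\emph{Order $h^3$.} We have $c_3=X\sigma$ for a polynomial $\sigma(v,u,w)$. On arbitrary curves this reads
\[
c_3=\frac{d\sigma}{dt}-\ip{\partial_w\sigma}{\EL(L)}.
\]
The substitution $R\mapsto R\exp(h^3\partial_w\sigma)$ removes $c_3$, up to a total derivative. It leaves the coefficient of $h^4$ unchanged.

\emph{Order $h^4$.} That coefficient must therefore be a combination of the derivatives of the four invariant monomials of weight seven:
\begin{align*}
X(g_{11}g_{23})&=2g_{12}g_{23}+g_{11}g_{33}+g_{11}\Delta,\\
X(g_{12}g_{13})&=g_{12}g_{23}+g_{22}g_{13}+g_{13}^2,\\
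X(g_{12}g_{22})&=2g_{12}g_{23}+g_{22}g_{13}+g_{22}^2,\\
X(g_{11}^2g_{12})&=4g_{11}g_{12}^2+g_{11}^2g_{22}+g_{11}^2g_{13}.
\end{align*}
The coefficient contains neither $g_{11}g_{33}$ nor $g_{13}^2$, so the first two lines cannot occur. In a combination of the last two, the coefficient of $g_{12}g_{23}$ is twice that of $g_{22}g_{13}$. But $c_4$ is independent of $w$, so in $\Lc$ these two coefficients are $1/1440$ and $-1/1440$. This is a contradiction.
\end{proof}

A three-point method that is defined for all inertia operators, and does not depend on the body frame or the unit of time, satisfies \eqref{eq:intrinsic} when $J=I$. So four is the highest effective order that such a method can have for all rigid bodies. The scheme of Section \ref{sec:disc} attains it.

\section{Conclusion}

We have examined how much accuracy one attitude and one torque per step can deliver in minimum-effort control on a compact Lie group. Because free motion preserves the norm in which the torque is measured, the usual second-order obstruction for impulsive discretizations vanishes. With a fourth-order discrete Lagrangian, a change of six weights then gives fourth-order convergence of the global minimum. Three-point methods that respect the symmetries of the problem cannot exceed effective order four for all bodies, while a fourth point allows every order.

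The barrier is proved for the spherical body. We have not determined the best effective order of a three-point scheme tailored to a fixed asymmetric body, or of one that breaks the body-frame symmetry. Our constants depend on the bound for the maneuver time, and constraints on the torque are not treated.

\end{document}
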